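# One Adaptive Trial for Future Models: Optimal Sample Size for Evaluating ML-assisted Decision-Making

Claude

*Autonomous unpublished manuscript*

## Abstract

Machine learning (ML) models that advise human decision-makers are revised far more often than they can be tested in randomized trials. Earlier work uses a completed trial to bound the effect of a revised model, but those bounds need not shrink as the trial grows. We ask how to design a single trial from which the effects of later models can be *estimated*, and how large it must be. Suppose that outcomes respond monotonically to model performance within each of $J$ subgroups, and that the trial can field $R$ performance levels with exploration rate $\kappa$. We construct an adaptive trial with $O\big(\kappa^{-1}(J\delta^{-2}+\delta^{-3})\log R\big)$ participants that estimates, to accuracy $\delta$, the mean outcome under any future model operating at those levels. It needs no smoothness, margin condition or nuisance model. We prove that this size is optimal up to constants when $R\ge(J+1/\delta)^\beta$ for any fixed $\beta>1$. In contrast, a trial whose allocation ignores whether past predictions were correct, including any non-adaptive trial, needs order $R/(\kappa\delta^2)$ participants. For alerting systems, we also characterize which future precision levels can be reached with today's risk score.

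## 1 Introduction

A decision-support model affects patients or defendants only through the people who act on its advice. Its benefit is therefore a causal quantity, and a randomized controlled trial (RCT) is the natural way to measure it. By the time the trial reports, however, the model has often been replaced.

Chen and Oberst (2025) identify two obstacles to reusing the old trial. The new model makes predictions that no trialed model made on the same cases. It also has a different track record, so users may respond differently even to an identical prediction. The obstacles interact: showing random predictions would remove the first, but would change how much users trust the model. Chen and Oberst respond with partial identification bounds. Zhang et al. (2026) incorporate true labels and subgroup performance, assuming that higher performance helps when a prediction is correct and hurts when it is not. Nercessian et al. (2025) reuse cases on which the old and new models agree, assuming that outcomes on those cases do not change.

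These methods either leave an interval whose width persists with unlimited data, or enroll new participants for each update. They leave open whether one trial can be enough. We answer this question in the causal model of Zhang et al. (2026): (i) We give an adaptive trial, designed with no knowledge of future models, that estimates their effects to any prescribed accuracy. Its size is logarithmic in the number of performance levels, and up to $1/\delta$ subgroups cost only a constant factor more than one. (ii) We prove a matching lower bound over all adaptive designs and estimators. (iii) We show that designs that do not adapt to correctness pay a factor linear in the number of levels, however many arms they have. (iv) For alerting models, we show that today's score can imitate the precision of a much better future model, up to a threshold beyond which no trial identifies the effect.

Our results concern trials that are still being planned and in which predictions may be randomized. Proofs are in the Appendix. Appendix E discusses related work and the tools that we borrow.

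## 2 Setup & Causal Model

**Notation:** We write $[R]=\{1,\dots,R\}$ and $\mathbf 1\{\cdot\}$ for indicators. Logarithms are natural unless marked otherwise.

**Problem Setup:** A case has features $X$ and a true label $Z$. A model $\pi$ shows the prediction $\hat z$ with probability $\pi(\hat z\mid x)$, so deterministic models are a special case. Labels and predictions lie in a set $\mathcal Z$ of size $d<\infty$, which may include a neutral output such as deferral. The outcome is $Y\in[0,1]$.

The feature space is arbitrary. It is divided into subgroups $\mathcal X_1,\dots,\mathcal X_J$ of known probabilities $p_j>0$, and $\mathbb E_j$ denotes expectation given $X\in\mathcal X_j$. The performance of $\pi$ in subgroup $j$ is a known real number $M_j(\pi)$. We set $f_M(x,\pi)=M_j(\pi)$ for $x\in\mathcal X_j$. The set $\mathcal T$ contains the models that can be fielded during the trial.

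> **Example 2.1 (Sepsis Alerts).** A hospital has a sepsis risk score. An alert ($\hat Z=1$) is correct if sepsis is later confirmed ($Z=1$), and $Y$ indicates survival. Each ward is a subgroup, and its staff respond to the precision of alerts on that ward. The set $\mathcal T$ contains all randomized alerting rules based on the ward and the current score. Next year's model will also read the clinical notes stored in $X$, so it lies outside $\mathcal T$.

**Assumption 2.1 (Data Generating Process).** For participants $t=1,\dots,n$, the pairs $(X_t,Z_t)$ are i.i.d. and independent of i.i.d. noise variables $\nu_t$. The arm $\Pi_t\in\mathcal T$ is chosen using earlier records and external randomness. Then
$$\hat Z_t\sim\Pi_t(\cdot\mid X_t),\qquad M_t=f_M(X_t,\Pi_t),\qquad Y_t=f_Y(X_t,Z_t,M_t,\hat Z_t,\nu_t),$$
and the trial records $(\Pi_t,X_t,Z_t,\hat Z_t,Y_t)$.

This is the model of Zhang et al. (2026), with randomized predictions and sequential allocation allowed.

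**Our Goal:** Let $g(x,z,m,\hat z)=\mathbb E f_Y(x,z,m,\hat z,\nu)$. For a model $\pi_e$ that is revealed only after the trial, we want to estimate
$$V(\pi_e)=\mathbb E[Y(\pi_e)]=\sum_j p_j\,\mathbb E_j\sum_{\hat z}\pi_e(\hat z\mid X)\,g\big(X,Z,M_j(\pi_e),\hat z\big).$$

## 3 Structural Assumptions and Trial Arms

Our only behavioral assumption beyond the causal model is an in-mean version of the conditional performance monotonicity of Zhang et al. (2026).

**Assumption 3.1 (Monotonicity Given Correctness).** The map $m\mapsto g(x,z,m,\hat z)$ is nondecreasing if $\hat z=z$ and nonincreasing otherwise.

The assumption permits jumps in $m$ and arbitrary dependence on $x$. It does not make $V$ monotone in performance. Its use is that it supplies one monotone curve that controls all models at once. Define the *trust curve* $G_j$ and the model-specific curve $u_j$ by
$$G_j(m)=\frac1d\,\mathbb E_j\Big[g(X,Z,m,Z)+\sum_{\hat z\ne Z}\{1-g(X,Z,m,\hat z)\}\Big],$$
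$$u_j(m)=\frac1d\,\mathbb E_j\sum_{\hat z}\pi_e(\hat z\mid X)\,g(X,Z,m,\hat z).$$
Both take values in $[0,1]$, and $V(\pi_e)=d\sum_jp_ju_j(M_j(\pi_e))$.

**Proposition 3.1 (Domination).** Under Assumption 3.1, for every $\pi_e$ and all $m\le m'$,
$$|u_j(m')-u_j(m)|\le G_j(m')-G_j(m).\tag{1}$$

Since $G_j$ does not involve $\pi_e$, a trial can learn where performance matters before any future model exists. To do so, it must vary predictions while holding performance fixed.

**Assumption 3.2 (Explorable Levels).** There are levels $m_1<\dots<m_R$, with $R\ge2$, and a rate $\kappa\in(0,1]$ with the following property. For each $(r_1,\dots,r_J)\in[R]^J$, some known $\pi\in\mathcal T$ has $M_j(\pi)=m_{r_j}$ for all $j$, and $\pi(\hat z\mid x)\ge\kappa/d$ for all $x,\hat z$.

This is a condition on the available arms. For alerting systems it can be checked exactly. Let $\mathcal Z=\{0,1\}$, let $M_j$ be precision in subgroup $j$ (zero if there are no alerts), and let $\mathcal T$ be as in Example 2.1. Write $\eta=P(Z=1\mid\text{subgroup, score})$. Let $\eta_j^-$ and $\eta_j^+$ be its essential infimum and supremum in subgroup $j$.

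**Proposition 3.2 (Reach of Today's Score).**

(i) If $\eta_j^-<m<\eta_j^+$, some arm has precision exactly $m$ in subgroup $j$ and shows each prediction there with probability at least $\kappa_j(m)/2$, where
$$\kappa_j(m)=1-\frac{|\mathbb E_j(\eta-m)|}{\mathbb E_j|\eta-m|}>0.$$
No larger rate is possible.

(ii) If $M_j(\pi_e)=m\ge\eta_j^+$, there are two outcome mechanisms satisfying Assumption 3.1 that no trial can distinguish. Their values of $V(\pi_e)$ differ by the probability, under $\pi_e$, of $\{X\in\mathcal X_j,\ \hat Z=Z=1,\ \eta<m\}$.

The limit on future models is thus the risk of the score's most confident cases. This can be far above the precision at which the score is deployed.

> **Example 2.1 (continued).** Suppose $\eta$ is uniform on $[0,0.9]$ and the hospital alerts when $\eta>0.3$, with precision $0.6$. Consider the arm that alerts with probability $64/65$ when $\eta>0.8$, and $1/65$ otherwise. It has precision $0.8$ and can alert on any patient. It is therefore informative about every future model of precision $0.8$, whatever that model's recall.

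## 4 Optimal Sample Size

An *environment* specifies the law of $(X,Z)$, the subgroups, $f_M$, $\mathcal T$, and levels satisfying Assumption 3.2. A *target* is any model $\pi_e$, inside or outside $\mathcal T$, whose subgroup performances lie in $\{m_1,\dots,m_R\}$.

**Definition 4.1 (Universal Trials).** An allocation rule together with an estimator $\pi_e\mapsto\widehat V(\pi_e)$ is *$\delta$-universal* if
$$\mathbb E\big[(\widehat V(\pi_e)-V(\pi_e))^2\big]\le\delta^2$$
for every target and every $f_Y$ satisfying Assumption 3.1. It is *label-blind* if the allocation uses only external randomness and the earlier values of $(\Pi,X,\hat Z,Y)$. The final estimator may still use the labels.

Every non-adaptive trial is label-blind. Our main result is the following.

**Theorem 4.1 (Size of a Universal Trial).** Let $\delta\in(0,1]$ and $k=J+1/\delta$.

(a) In every environment there is a $\delta$-universal trial with
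$$n\le C_d\,\frac{\min\{k\log R,\ R\}}{\kappa\delta^2},$$
where $C_d$ depends only on $d$. The second term of the minimum is attained without adaptivity.

(b) For every $J\ge1$, $R\ge2$ and $\kappa\le1/6$, there is an alerting environment with the following property. For each $\beta>1$ and $\delta\le\delta_\beta$, every $\delta$-universal trial has
$$n\ge c_\beta\,\frac{\min\{k,\ R^{1/\beta}\}\log R}{\kappa\delta^2}.$$
The constants $c_\beta,\delta_\beta>0$ depend only on $\beta$.

(c) In the same environment, for $\delta\le10^{-3}$, every label-blind $\delta$-universal trial has $n\ge cR/(\kappa\delta^2)$, where $c>0$ is absolute.

Parts (b) and (c) hold even if the environment is known and $f_Y$ satisfies all the pointwise assumptions of Zhang et al. (2026): counterfactual correctness, monotonicity, and a neutral prediction.

For fixed $d$ and $\beta$, small $\delta$ and $\kappa$, and $R\ge k^\beta$, the worst-case sample size is therefore
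$$\Theta\!\left(\frac1\kappa\Big(\frac J{\delta^2}+\frac1{\delta^3}\Big)\log R\right)\ \text{ in general,}\qquad\Theta\!\left(\frac R{\kappa\delta^2}\right)\ \text{ for label-blind trials.}$$

The terms have simple sources. (i) Locating a jump of size $\delta$ among $R$ levels takes about $\delta^{-2}\log R$ useful observations. (ii) A trust curve can have $1/\delta$ such jumps. (iii) Each subgroup can jump at a different level. The counts $1/\delta$ and $J$ add rather than multiply, because the trial need only locate a random sample of the jumps. (iv) Without labels, gains on correct predictions can cancel losses on incorrect ones, which hides a jump from the allocation rule.

The logarithm makes fine grids cheap, so the theorem extends to real-valued performance.

**Corollary 4.1 (Real-Valued Performance).** Suppose Assumption 3.2 holds with rate $\kappa$ for every finite grid in a compact interval $I$, and let $\rho\in(0,1)$. There is a trial of size $O_d\big(k\kappa^{-1}\delta^{-2}\log\frac2{\delta\rho}\big)$ whose root mean squared error is at most $2\delta$ whenever $M_j(\pi_e)\in I\setminus E_j$ for all $j$. Here $E_j$ does not depend on $\pi_e$ and has length at most $\rho|I|$. If $g$ is $L$-Lipschitz in $m$ for a known $L$, the sets $E_j$ can be taken empty, with $\log(2+L|I|/\delta)$ as the logarithmic factor.

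Labels are sometimes unavailable, as when a judge's decision determines whether $Z$ is observed. Recorded decisions can then replace them, under a different monotonicity assumption.

**Corollary 4.2 (Missing Labels).** Let $\mathcal Z=\{0,1\}$. Suppose the trial records a binary decision $A=f_A(X,Z,M,\hat Z,\nu)$, that $Y$ is a function of $(X,Z,A,\nu)$, and that $\mathbf 1\{f_A(x,z,m,\hat z,\nu)=\hat z\}$ is nondecreasing in $m$. Then the guarantee of Theorem 4.1(a) holds for all such mechanisms, without Assumption 3.1 and without observing any participant's label.

## 5 Design and Estimation

We now describe the adaptive trial. From here on, $G_j(r)$ and $u_j(r)$ abbreviate $G_j(m_r)$ and $u_j(m_r)$.

**Queries.** At any time, each subgroup has a level that it needs to sample next. The next participant receives the arm from Assumption 3.2 with those levels. The record is kept with probability $\kappa/\{d\,\Pi(\hat Z\mid X)\}$. Given $(X,Z)$, each prediction is then shown and kept with probability $\kappa/d$. Thus a kept record from subgroup $j$ is a fresh case from that subgroup, with a uniformly random prediction, at the requested level $r$. We call it a *query* at $(j,r)$. For a query, the $[0,1]$-valued statistics
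$$W=Y\mathbf 1\{\hat Z=Z\}+(1-Y)\mathbf 1\{\hat Z\ne Z\},\qquad H=Y\pi_e(\hat Z\mid X)$$
have means $G_j(r)$ and $u_j(r)$. The trial steers by $W$, and $H$ is computed after $\pi_e$ is revealed.

**Cuts.** Set $G_j(0)=-\infty$ and $G_j(R+1)=+\infty$. Call $c\in[R+1]$ a *$(\tau,\gamma)$-cut* if $G_j(c-1)\le\tau+\gamma$ and $G_j(c)\ge\tau-\gamma$. Cuts can be found by noisy binary search (Karp and Kleinberg, 2007; Gretta and Price, 2023). We use the following form, for which we include a short proof.

**Lemma 5.1 (Noisy Binary Search).** For $\gamma,\alpha\in(0,1)$, a $(\tau,\gamma)$-cut can be found with probability at least $1-\alpha$ using at most $2\lceil3\gamma^{-2}\rceil\lceil512\log\frac{R+1}\alpha\rceil$ queries.

**Definition 5.1 (Cells).** Let
$$\varepsilon=\frac\delta{15d},\qquad\alpha=\frac{\varepsilon^3}{8J},\qquad\varepsilon_j=\varepsilon\max\{1,(Jp_j)^{-1/2}\},\qquad L_j=\lceil\log_2(1/\varepsilon_j)\rceil.$$
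Subgroups with $\varepsilon_j>1$ are ignored. For the others, and each scale $\ell=0,\dots,L_j$, put $c_{j\ell0}=1$ and $c_{j\ell2^\ell}=R+1$. For $0<i<2^\ell$, let $c_{j\ell i}$ be the output of Lemma 5.1 with $\tau=i2^{-\ell}$ and $\gamma=2^{-\ell}/4$. For $i\in[2^\ell]$, the *cell* $(j,\ell,i)$ is
$$\{r:\ c_{j,\ell,i-1}\le r<c_{j\ell i}\}.$$
To *open* a cell is to compute its two cuts and, if it is nonempty, to collect a batch of $\lceil2\cdot4^\ell\log(2/\alpha)\rceil$ queries at its lowest level. For $\ell\ge1$, its *parents* are the cells at scale $\ell-1$ with indices $\lfloor i/2\rfloor$ and $\lfloor i/2\rfloor+1$, where these exist.

Opening every cell could cost order $J\delta^{-3}\log R$ queries. We open only a random subset.

**Definition 5.2 (Trial and Estimator).** Independently for each $(j,\ell)$, select a uniformly random set of
$$n_{j\ell}=\min\big\{2^\ell,\ \lceil p_j\varepsilon^{-5/2}2^{-3\ell/2}\rceil\big\}$$
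indices in $[2^\ell]$, and let $q_{j\ell}=n_{j\ell}2^{-\ell}$. Open the selected cells and their parents, computing each cut and batch at most once.

Given a target with levels $r_1,\dots,r_J$, let $\bar H$ denote the mean of $H$ over a cell's batch. Suppose exactly one selected cell at $(j,\ell)$ contains $r_j$ and, if $\ell\ge1$, exactly one of its parents does. Then set $D_{j\ell}=\bar H(\text{cell})-\bar H(\text{parent})$, omitting the parent term at $\ell=0$. Otherwise set $D_{j\ell}=0$. The estimator is
$$\widehat V(\pi_e)=d\sum_jp_j\sum_{\ell=0}^{L_j}\frac{D_{j\ell}}{q_{j\ell}},$$
clipped to $[0,1]$. If enrollment ends before all queries are collected, it is $0$.

Coarse scales give a rough value cheaply. The corrections at fine scales are small by (1), so they tolerate large inverse-probability weights. No search depends on the result of another, so all searches can run in parallel.

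**Corollary 5.1 (Finite-Sample Confidence Intervals).** Run $\lceil8\log(N/\alpha')\rceil$ independent copies of a $\delta$-universal trial. For any $N$ targets chosen independently of the trial data, the intervals given by the median estimate $\pm2\delta$ cover simultaneously with probability at least $1-\alpha'$.

## 6 Conclusion and Limitations

One trial can estimate the effects of future models at all performance levels that it can explore. The monotonicity that earlier work used to form bounds also tells the trial where to sample. Using it in this way reduces the dependence on the number of levels from linear to logarithmic.

Several limitations remain. For $R<k^\beta$, our bounds agree only up to an arbitrarily small power of $R$. Our constants are large, and we report no experiments. We take each subgroup's performance to be a known scalar, whereas Zhang et al. (2026) allow it to be estimated. As in their model, each record is an independent case whose user has already adjusted to the arm, so we count neither adjustment time nor correlation within users. Finally, randomized predictions can harm participants, and an acceptable $\kappa$ may be smaller than the one in Proposition 3.2.

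## A Appendix Overview

- Appendix B proves the propositions, Lemma 5.1 and the corollaries.
- Appendix C proves Theorem 4.1(a).
- Appendix D proves Theorem 4.1(b) and (c).
- Appendix E discusses related work.

## B Proofs and Additional Materials

### B.1 Proof of Proposition 3.1

Assumption 3.1 fixes the sign of every increment of $g$, so
$$G_j(m')-G_j(m)=\frac1d\,\mathbb E_j\sum_{\hat z}\big|g(X,Z,m',\hat z)-g(X,Z,m,\hat z)\big|.$$
The claim follows from the triangle inequality and $0\le\pi_e\le1$. ∎

### B.2 Proof of Proposition 3.2

(i) An arm that alerts with positive probability has precision $m$ exactly when $\mathbb E_j[\pi(1\mid X)(\eta-m)]=0$. Put $a^+=\mathbb E_j(\eta-m)_+>0$ and $a^-=\mathbb E_j(m-\eta)_+>0$. Alert with probability $a^-/(a^++a^-)$ when $\eta>m$, and $a^+/(a^++a^-)$ otherwise. This satisfies the equation. Each prediction has probability at least $\min\{a^+,a^-\}/(a^++a^-)=\kappa_j(m)/2$.

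Conversely, if $\kappa/2\le\pi(1\mid X)\le1-\kappa/2$, the equation gives $(\kappa/2)a^-\le(1-\kappa/2)a^+$ and $(\kappa/2)a^+\le(1-\kappa/2)a^-$. Hence $\kappa\le\kappa_j(m)$.

(ii) Compare $Y\equiv0$ with $Y=\mathbf 1\{X\in\mathcal X_j,\ \hat Z=Z=1,\ M\ge m,\ \eta<m\}$. Both satisfy Assumption 3.1. Since $\eta\le m$ in subgroup $j$, an arm in $\mathcal T$ with precision at least $m$ there almost surely never alerts on $\mathcal X_j\cap\{\eta<m\}$. Every trial therefore sees $Y=0$ under both mechanisms, while $V(\pi_e)$ differs as stated. ∎

### B.3 Proof of Lemma 5.1

Drop the index $j$. The $(\tau,\gamma)$-cuts form a nonempty interval $[c_-,c_+]$, where
$$c_-=\min\{c\in[R+1]:G(c)\ge\tau-\gamma\},\qquad c_+=\max\{c\in[R+1]:G(c-1)\le\tau+\gamma\}.$$
Levels $r<c_-$ have $G(r)<\tau-\gamma$, and levels $r\ge c_+$ have $G(r)>\tau+\gamma$.

To *test* a level, average $W$ over $\lceil3\gamma^{-2}\rceil$ queries. Answer "high" if the average is at least $\tau$, and "low" otherwise. Level $0$ is always low and level $R+1$ is always high. An answer is *wrong* if it is high at $r<c_-$ or low at $r\ge c_+$. By Hoeffding's inequality this has probability at most $e^{-6}$.

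Give each $c\in[R+1]$ weight one, and run $T=\lceil512\log\frac{R+1}\alpha\rceil$ rounds. In round $t$:

1. Take a weighted median $c_t$, and test $c_t-1$ and $c_t$.
2. Point left if $c_t-1$ is high. Otherwise, point right if $c_t$ is low.
3. If the round points in neither direction, set $\phi_t\equiv0$. Otherwise, set $\phi_t(c)=1$ for $c$ strictly on the indicated side of $c_t$, and $\phi_t(c)=-1$ for all other $c$.
4. Multiply the weight of each $c$ by $1+\phi_t(c)/8$.

Output the lower median of $c_1,\dots,c_T$.

Because $c_t$ is a weighted median, the total weight never increases. Using $\log(1+x)\ge x-x^2$ for $|x|\le1/8$, we obtain for every $c$
$$\sum_t\phi_t(c)\le8\log(R+1)+T/8.\tag{2}$$

Consider a round without wrong answers. If it points left, then $c_-<c_t$. If it points right, then $c_t<c_+$. Hence $\phi_t(c_-)+\phi_t(c_+)\ge0$. If also $c_t\notin[c_-,c_+]$, the round points toward that interval and the sum equals $2$.

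Let $b$ count the rounds with a wrong answer, and let $v$ count those with $c_t\notin[c_-,c_+]$. Adding (2) for $c_-$ and $c_+$ gives
$$2(v-b)-2b\le16\log(R+1)+T/4.$$
Given the past, a round has a wrong answer with probability below $1/32$. By the Azuma–Hoeffding inequality, $b\le T/16$ except with probability $e^{-T/512}\le\alpha$. In that case $v\le T/8+T/64+T/8<T/2$, so the output lies in $[c_-,c_+]$. ∎

### B.4 Proofs of the Corollaries

Appendix C uses the behavioral assumption only through (1) and the means of $W$ and $H$. It bounds the error for $d\sum_jp_ju_j(r_j)$ for any $\pi_e$ and any $(r_j)$, whether or not these are the levels of $\pi_e$.

*Corollary 4.1.* Use $R=\lceil d/(\delta\rho)\rceil+1$ equally spaced levels spanning $I$, and round each $M_j(\pi_e)$ down. Let $E_j$ be the union of the grid intervals across which $G_j$ rises by more than $\delta/d$. There are at most $d/\delta$ of them, so $|E_j|\le\rho|I|$. Outside these sets, rounding changes the value by at most $\delta$, by (1). In the Lipschitz case, $R=\lceil L|I|/\delta\rceil+2$ gives this rounding bound everywhere. ∎

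*Corollary 4.2.* Use $W=\mathbf 1\{A=\hat Z\}$, and let $G_j(r)$ be its mean in a query. Fix $(x,z,\hat z,\nu)$ and raise $m$. The outcome changes by at most one, and only if $A$ changes. Since $A$ is binary, $W$ then changes too, necessarily from $0$ to $1$. So the absolute change in $H$ is at most the increase in $W$, and (1) holds. Neither $W$ nor $H$ involves $Z$. ∎

*Corollary 5.1.* Each copy errs by more than $2\delta$ with probability at most $1/4$. By Hoeffding's inequality, the median of $s$ copies does so with probability at most $e^{-s/8}$. Take a union bound over the targets. ∎

## C Proof of Theorem 4.1 (Upper Bound)

### C.1 The Non-Adaptive Design

For each participant, draw $r$ uniformly from $[R]$ and use the arm with level $m_r$ in every subgroup. Writing $j(X)$ for the subgroup of $X$, average
$$R\,\mathbf 1\{r=r_{j(X)}\}\,\frac{\pi_e(\hat Z\mid X)}{\Pi(\hat Z\mid X)}\,Y.$$
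This variable has mean $d\sum_jp_ju_j(r_j)$ and second moment at most $Rd/\kappa$. Hence $n=\lceil dR/(\kappa\delta^2)\rceil$ suffices. This proves part (a) when $R<k$. It remains to analyze the adaptive design for $R\ge k$.

### C.2 Enrollment

Let $\Lambda=\log\frac{R+1}\alpha$. Since $J\le R$ and $1/\delta\le R$, we have $\Lambda=O_d(\log R)$. Opening a scale-$\ell$ cell and its parents takes at most $C4^\ell\Lambda$ queries, for an absolute $C\ge1$. From $2^{L_j}\le2/\varepsilon_j\le2/\varepsilon$ we get
$$\sum_{\ell\le L_j}4^\ell\le6\varepsilon_j^{-2}\le6Jp_j\varepsilon^{-2},\qquad\sum_{\ell\le L_j}2^{\ell/2}\le5\varepsilon^{-1/2}.\tag{3}$$
The number of queries needed in subgroup $j$ is therefore at most
$$C\Lambda\sum_{\ell\le L_j}\big(4^\ell+p_j\varepsilon^{-5/2}2^{\ell/2}\big)\le p_jQ,\qquad Q:=6C\Lambda\big(J\varepsilon^{-2}+\varepsilon^{-3}\big).$$
Enroll $n=\lceil2Q/\kappa\rceil$ participants, which is of the claimed order.

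Whatever levels are requested, the number of kept records in subgroup $j$ is $\mathrm{Bin}(n,\kappa p_j)$. Its mean is at least $2p_jQ$. For a subgroup that is not ignored, $Jp_j\varepsilon^{-2}\ge1$, so this mean is at least $8\Lambda$. By Chernoff's bound, the subgroup receives fewer than $p_jQ$ queries with probability at most $e^{-\Lambda}\le\alpha$. The trial thus finishes except with probability $J\alpha\le\varepsilon^2$.

### C.3 The Full Table

For the analysis, let enrollment continue without limit, and open all remaining cells after the selected ones. Call the resulting cuts and batches the *full table*. Each cut uses its own fresh queries. Each batch uses fresh queries at a level determined by the cuts. The law of the table therefore does not depend on the order in which it is filled, and the table is independent of the selection.

Fix $\pi_e$. Let $\mathcal E$ be the event that every search returns a valid cut, and that every scale-$\ell$ batch mean $\bar H$ is within $2^{-\ell}/2$ of $u_j$ at the sampled level. There are at most $\sum_j2^{L_j+2}\le8J/\varepsilon$ searches and batches. Each fails with probability at most $\alpha$, by Lemma 5.1 or Hoeffding's inequality. Hence $P(\mathcal E^c)\le\varepsilon^2$. On $\mathcal E$ we have three facts.

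*The cells at each scale partition $[R]$.* If $c_{j,\ell,i+1}<c_{j\ell i}$, then
$$(i+\tfrac34)2^{-\ell}\le G_j(c_{j,\ell,i+1})\le G_j(c_{j\ell i}-1)\le(i+\tfrac14)2^{-\ell},$$
which is impossible. So the cuts are ordered.

*A batch represents its whole cell.* For $r$ in cell $(j,\ell,i)$, validity of the two cuts gives
$$(i-\tfrac54)2^{-\ell}\le G_j(r)\le(i+\tfrac14)2^{-\ell}.\tag{4}$$
By (1), $u_j$ varies by at most $\frac32\,2^{-\ell}$ on the cell. Therefore
$$|\bar H(\text{cell})-u_j(r)|\le2\cdot2^{-\ell}.\tag{5}$$

*The coarser cell containing $r$ is a parent.* If $r$ also lies in cell $(j,\ell-1,i')$, then (4) at both scales gives $i-\frac74\le2i'\le i+\frac{11}4$. Hence $i'\in\{\lfloor i/2\rfloor,\lfloor i/2\rfloor+1\}$.

### C.4 Bias and Variance

Condition on a full table in $\mathcal E$. Let $\bar H_{j\ell}$ be the batch mean of the scale-$\ell$ cell containing $r_j$, and put $\bar H_{j,-1}=0$. Then
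$$D_{j\ell}=\chi_{j\ell}\,(\bar H_{j\ell}-\bar H_{j,\ell-1}),$$
where $\chi_{j\ell}$ indicates that this cell was selected. These indicators are independent Bernoulli variables with means $q_{j\ell}$. By (5), $|\bar H_{j\ell}-\bar H_{j,\ell-1}|\le6\cdot2^{-\ell}$.

Let $S=\sum_jp_j\sum_\ell D_{j\ell}/q_{j\ell}$. Its conditional mean telescopes to $\sum_jp_j\bar H_{jL_j}$, with ignored subgroups contributing zero. Thus
$$\Big|\mathbb E[S\mid\text{table}]-\sum_jp_ju_j(r_j)\Big|\le2\sum_jp_j\varepsilon_j\le2\varepsilon\Big(1+\sum_j\sqrt{p_j/J}\Big)\le4\varepsilon.$$
The first inequality uses (5), and $u_j\le1<\varepsilon_j$ for ignored subgroups. The last uses Cauchy–Schwarz.

Terms with $q_{j\ell}=1$ have no conditional variance. All others have $q_{j\ell}\ge p_j\varepsilon^{-5/2}2^{-5\ell/2}$. Hence, by (3),
$$\mathrm{Var}(S\mid\text{table})\le\sum_{j,\ell:\,q_{j\ell}<1}\frac{36p_j^24^{-\ell}}{q_{j\ell}}\le36\,\varepsilon^{5/2}\sum_jp_j\sum_{\ell\le L_j}2^{\ell/2}\le180\varepsilon^2.$$

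Clipping cannot increase the error. It also bounds the error by one on $\mathcal E^c$ and when the trial does not finish. Altogether,
$$\mathbb E\big[(\widehat V(\pi_e)-V(\pi_e))^2\big]\le d^2(16+180)\varepsilon^2+2\varepsilon^2\le\delta^2.\qquad∎$$

## D Proof of Theorem 4.1 (Lower Bounds)

### D.1 The Environment

Let $X$ have three independent coordinates: a subgroup uniform on $[J]$, a flag $F\sim\mathrm{Bernoulli}(2\kappa)$, and $U\sim\mathrm{Unif}[0,1]$. Put $\mathcal D=\{F=0,\ U\le1/5\}$ and
$$P(Z=1\mid X)=\begin{cases}1&\text{if }F=1,\\3/4&\text{on }\mathcal D,\\1/8&\text{otherwise.}\end{cases}$$
Today's score is $F$, so $\eta=1$ when $F=1$ and $\eta=1/4$ when $F=0$. Performance is precision, and the levels are any $R$ points of $[1/2,3/4]$.

*Arms.* In a given subgroup, an arm alerts with probability $a_F$. If it ever alerts, its precision $m$ satisfies
$$2\kappa a_1(1-m)=(1-2\kappa)a_0(m-1/4).\tag{6}$$
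For $m\in[1/2,3/4]$ and $\kappa\le1/6$, taking $a_1=1/2$ gives $a_0\in[\kappa/2,1/2]$. So Assumption 3.2 holds.

Call a record *informative* if $X\in\mathcal D$, $\hat Z=1$ and $M\ge m_1$. For any arm with $m\ge1/2$, equation (6) gives $(1-2\kappa)a_0\le4\kappa$. Consequently, under any allocation rule,
$$P(\text{the next record is informative and in subgroup }j\mid\text{past})\le\kappa/J.\tag{7}$$

*Targets.* The rule that alerts on $\{F=0,\ U\le w\}$ has precision $\frac18+\frac1{8w}$ for $w\in[1/5,1/3]$, which covers $[1/2,3/4]$. Choosing $w$ separately in each subgroup gives, for every level vector, a target that alerts on all of $\mathcal D$.

*Mechanisms.* Let $r(m)=\max\{r:m_r\le m\}$, with $r(m)=0$ for $m<m_1$. We call $r(M)$ the *index* of a record. Take nondecreasing functions $h_1,\dots,h_J,h'$ from $\{0,\dots,R\}$ to $[0,1/4]$ that vanish at $0$. Let $Y=\mathbf 1\{\nu\le g\}$ with $\nu$ uniform on $[0,1]$. Set $g=1/2$ except for alerts on $\mathcal D$, where in subgroup $j$
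$$g=\tfrac12+h_j(r(m))\ \text{ if }z=1,\qquad g=\tfrac12-h'(r(m))\ \text{ if }z=0.$$
These mechanisms satisfy Assumption 3.1 pointwise in $\nu$. A correct prediction at any performance is pointwise no worse than an incorrect one at any performance, which is counterfactual correctness. The outcome under $\hat z=0$ does not depend on $m$, so that prediction is neutral.

### D.2 A Universal Trial Must Sample at the Jumps

Let $\delta\le10^{-3}$, $\Delta=80\delta$ and $N_0=1/(48\Delta^2)$.

**Lemma D.1.** Suppose a second mechanism is obtained from a first by lowering $h_j(r_j)$ by $\Delta$ for every $j$, with nothing else changed. Let $N$ count the informative records whose index is the $r_j$ of their own subgroup. Under the first mechanism, every $\delta$-universal trial has $P(N>N_0)\ge5/8$.

*Proof.* Let $P$ and $P'$ be the two laws of the trial, including its external randomness. For the target with levels $(r_j)$, the two values differ by $\Delta\,P(X\in\mathcal D,Z=1)\ge\Delta/10=8\delta$. Under each law, the estimator errs by $4\delta$ or more with probability at most $1/16$. So $\mathrm{TV}(P,P')\ge7/8$.

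Let $\widetilde P$ use the first mechanism for the first $\lfloor N_0\rfloor$ records counted by $N$, and the second mechanism for later ones. A coupling gives $\mathrm{TV}(P,\widetilde P)\le P(N>N_0)$.

Bernoulli laws with means in $[1/4,3/4]$ that differ by $\Delta$ have Kullback–Leibler divergence at most $6\Delta^2$. The chain rule and Pinsker's inequality give $\mathrm{TV}(\widetilde P,P')\le(3N_0\Delta^2)^{1/2}=1/4$. The triangle inequality completes the proof. ∎

In particular, (7) and Markov's inequality show that every $\delta$-universal trial has
$$\kappa n\ge5N_0/8.\tag{8}$$

### D.3 Proof of Part (c)

For $s\in[R]$, let mechanism $s$ have $h_j(r)=\Delta\mathbf 1\{r\ge s\}$ and $h'(r)=3\Delta\mathbf 1\{r\ge s\}$. Note that $3\Delta\le1/4$.

Since $\frac34h_j-\frac14h'=0$, the outcome is a fair coin given the past and $(\Pi,X,\hat Z)$. For a label-blind rule, the law of the sequence $(\Pi_t,X_t,\hat Z_t,Y_t)_t$ is therefore the same for all $s$.

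The number $N^{(s)}$ of informative records with index $s$ is a function of that sequence. Lemma D.1, applied to mechanism $s$ with all $r_j=s$, gives $\mathbb EN^{(s)}\ge5N_0/8$ under the common law. Summing over $s$ and using (7) gives $\kappa n\ge5RN_0/8$. ∎

### D.4 Proof of Part (b)

Fix $\lambda>1$ with $2/\lambda<1-1/\beta$. Choose $\delta_\beta\le10^{-3}$ so that $\Delta\le1/(4\lambda)$. For $R$ below any threshold depending only on $\beta$, the claim follows from (8). We may therefore assume that $R$ is large.

*Hidden jumps.* Take either of the pairs
$$(J',K)=\big(\min\{J,\lfloor R^{1/\beta}\rfloor\},\ 1\big)\qquad\text{or}\qquad(J',K)=\big(1,\ \min\{\lfloor1/(4\Delta)\rfloor,\lfloor R^{1/\beta}\rfloor\}\big).$$
Let $B=\lfloor R/K\rfloor$. In both cases $B\ge\lfloor R^{1-1/\beta}\rfloor$ and $J'\le B^{1/\beta}$. Put $N_1=\log B/(4\lambda^2\Delta^2)$, so that $N_1\ge4\log B$. We will show that
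$$\kappa n>J'KN_1/8.\tag{9}$$
This proves part (b), because the larger of the two values of $J'K$ is at least a constant times $\min\{k,R^{1/\beta}\}$, and $\log B$ is at least a $\beta$-dependent constant times $\log R$.

Merge the subgroups into $J'$ groups, each containing at most $2J/J'$ subgroups. Split the first $KB$ levels into $K$ consecutive blocks of length $B$. For $\theta\in[B+1]^{J'\times K}$, take $h'=0$ and, for subgroup $j$ in group $i$,
$$h_j(r)=\Delta\sum_{b=1}^K\mathbf 1\{r\ge(b-1)B+\theta_{ib}\}.$$
This is at most $K\Delta\le1/4$. Changing $\theta_{ib}$ affects only informative records in group $i$ whose index lies in block $b$. Call these the *$(i,b)$-records*.

Draw $\theta$ uniformly from $[B]^{J'\times K}$ and run the trial. Independently, draw $b_i$ uniformly from $[K]$ for each group. Set $r_j=(b_i-1)B+\theta_{ib_i}$ for $j$ in group $i$. Raising every $\theta_{ib_i}$ by one lowers exactly the values $h_j(r_j)$, each by $\Delta$. Lemma D.1 thus applies for every $\theta$ and $(b_i)$, and averaging gives
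$$P(N>N_0)\ge5/8.\tag{10}$$
We now suppose that (9) fails and contradict (10).

*Step 1: the chosen blocks receive few records.* We claim that, with probability at least $7/8$, every group $i$ has at most $N_1$ $(i,b_i)$-records.

If $J'=1$, the expected number of such records is at most $\kappa n/K\le N_1/8$, and Markov's inequality applies.

If $K=1$, then by (7) each participant adds to a given group's count with conditional probability at most $2\kappa/J'$. So
$$\mathbb Ee^{\text{count}}\le\exp\{2(e-1)\kappa n/J'\}\le e^{N_1/2}.$$
The count therefore exceeds $N_1$ with probability at most $e^{-N_1/2}\le B^{-2}$. A union bound over the groups gives a failure probability of at most $1/B\le1/8$.

*Step 2: the early records miss the jump.* Fix $(i,b)$ and all other entries of $\theta$. Stop the trial after $\lfloor N_1\rfloor$ $(i,b)$-records, or at its end. Let $P_s$ be the law of the stopped trial when $\theta_{ib}=s$. Let $P_*=P_{B+1}$ and $\mathcal L_s=dP_s/dP_*$.

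Only $(i,b)$-records contribute factors to $\mathcal L_s$. A nontrivial factor has the form $1+y$, where $y\in\{\Delta/q,\,-\Delta/(1-q)\}$ for some $q\in[1/2,3/4]$. Under $P_*$, the variable $y$ has conditional mean zero and range at most $16\Delta/3$. Hoeffding's lemma bounds the conditional mean of $(1+y)^\lambda\le e^{\lambda y}$ by $e^{4\lambda^2\Delta^2}$. There are at most $N_1$ such factors, so
$$\mathbb E_*\mathcal L_s^\lambda\le e^{4\lambda^2\Delta^2N_1}=B.$$

Let $N_1\Phi_s$ be the number of $(i,b)$-records in the stopped trial whose index is the $s$th level of the block. Then $\sum_s\Phi_s\le1$, and so $\sum_s\Phi_s^{\lambda/(\lambda-1)}\le1$. By Hölder's inequality,
$$\frac1B\sum_{s=1}^B\mathbb E_s\Phi_s=\frac1B\sum_{s=1}^B\mathbb E_*[\mathcal L_s\Phi_s]\le B^{1/\lambda}\Big(\frac1B\Big)^{1-1/\lambda}=B^{2/\lambda-1}.$$

*Step 3: conclusion.* On the event of Step 1, $N$ counts only records among the first $\lfloor N_1\rfloor$ of each chosen block. By Step 2 and Markov's inequality,
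$$P(N>N_0)\le\frac18+\frac{J'N_1B^{2/\lambda-1}}{N_0}\le\frac18+\frac{12}{\lambda^2}\,B^{1/\beta+2/\lambda-1}\log B.$$
The exponent of $B$ is negative, so the right side is at most $1/4$ once $R$ exceeds a threshold depending only on $\beta$. This contradicts (10) and proves (9). ∎

## E Related Work

**Reusing Trials of ML Models.** The problem and the causal model are due to Chen and Oberst (2025), who also recommend trialing several models with varied performance. Subgroup performance and monotonicity conditional on correctness are due to Zhang et al. (2026). Both papers bound effects from a given trial, in the tradition of Manski (1997). We choose the trial and determine the cost of point estimation.

**Experimental Design.** Douglas et al. (2026) design logging policies for unknown target policies when the reward for an action does not depend on the policy that chose it. Saturation designs (Baird et al., 2018) randomize an aggregate exposure together with individual treatments, as our non-adaptive design does. Wang and Baiocchi (2026) study habituation to one fixed algorithm. The precision of the arm in Proposition 3.2 is an expectile of $\eta$ (Newey and Powell, 1987).

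**Noisy Search and Threshold Queries.** Lemma 5.1 is not new in substance. Weighted-median search goes back to Burnashev and Zigangirov (1974), the monotone formulation to Karp and Kleinberg (2007), and sharp high-probability bounds to Gretta and Price (2023). The scaling $\delta^{-3}\log R$ is known for learning one distribution function uniformly from threshold queries (Okoroafor et al., 2023), and the exponent three also arises in pricing (Paes Leme et al., 2023). In our problem the curve to be estimated is not monotone and is unknown while sampling, and the lower bound must hold for a single target. To our knowledge, the reduction (1), the additive dependence on $J$ and $1/\delta$, and the separation from label-blind trials are new.

**Multilevel Estimation.** Telescoping across scales is the idea of multilevel Monte Carlo (Giles, 2008). Randomly included corrections with inverse-probability weights appear in Rhee and Glynn (2015). Here the scales are partitions that must themselves be found by search, and the random inclusion lets the trial skip most of those searches.
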